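\documentclass[onecolumn,twoside]{IEEEtran}

\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}{Claim}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\bR}{{\bf R}}
\newcommand{\cI}{{\mathcal I}}

\begin{document}

\title{Secure Key-cast over Networks with Cycles:\\ A Connectivity Threshold at $2t+1$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the secure multiple key-cast problem of Langberg and Effros, a source supplies a separate random key to each of several terminal sets over a noiseless network with unit-capacity edges. Each key must stay hidden from any $t$ other nodes that follow the protocol but pool their observations. If the network is acyclic, then $t+1$ vertex-disjoint paths from the source to every node are known to guarantee unit key rate, however large the network is.

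We show that in networks with cycles the threshold for a rate independent of network size is exactly $2t+1$. In every directed network with $2t+1$ vertex-disjoint paths from the source to every node, any number of keys can be delivered at a positive rate that depends on $t$ alone. With $2t$ paths, the capacity of an $N$-node network can be $O(t^2/N)$, even for one key and even with interaction, nonlinear coding and randomness at all nodes. For undirected networks in which only the terminals are assumed to have $d$ such paths, the worst-case capacity for one key is exactly $\max\{0,d/2-t\}$. The same threshold governs the sharing of a long secret with reconstruction threshold $t+1$. For fixed $t$ and dealer connectivity $d>t$, the optimal worst-case communication per secret bit is $\Theta(N^2)$ if $d\le 2t$ and $\Theta(N)$ if $d\ge 2t+1$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

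Many secure protocols begin from keys or secret shares that are already in the hands of the right users. When the party that creates them has no direct link to most users, they must travel through nodes that are not supposed to learn them. In a large network, it is then important to know whether the load on each link can be kept independent of the number of users.

Langberg and Effros formulated key dissemination as a network coding problem in \cite{LE22}, and studied the version with one source and many terminal sets, called {\em multiple key-cast}, in \cite{LE23}. For acyclic networks, they obtain unit rate against one eavesdropping node whenever the source has two vertex-disjoint paths to each terminal and two edge-disjoint paths to each other node. They name cyclic networks and stronger eavesdroppers as subjects for further study. Positive-rate key-cast against one node is characterized in \cite{LE24}. Sayyari and Langberg \cite{SL26a} treat $t$ eavesdropping nodes in acyclic networks. When every node has $d>t$ vertex-disjoint paths from the source, they achieve rate $d-t$, which is optimal in the worst case. They also give schemes for certain networks with less connected relays, and consider adversarial errors in \cite{SL26b}.

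The codes of \cite{LE23,SL26a} build on the secret sharing protocol of Shah, Rashmi and Ramchandran \cite{SRR15}. That protocol delivers Shamir shares \cite{Shamir} to $N$ nodes with $O(N)$ communication, provided that the nodes can be ordered so that each is fed by the dealer or by $t+1$ earlier nodes. In an acyclic network such an order follows from $(t+1)$-connectivity. In a network with cycles, and in particular in one with two-way links, no amount of connectivity guarantees it. The general-purpose alternative is a separate secure transmission \cite{DDWY} to each user. It needs only $t+1$ disjoint paths, but it can cost $\Omega(N^2)$ in total \cite{SRR15}, and the key rate it guarantees is of order $1/N$.

This work determines the connectivity at which that loss can be avoided in every network. The answer is $2t+1$, although the eavesdroppers are passive. (The same number is familiar from communication with Byzantine nodes \cite{DDWY}, where it is needed for feasibility. Here all tasks are already feasible at connectivity $t+1$.)

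For directed networks, we give a multiple key-cast scheme whose rate depends only on $d$ and $t$ whenever every node has $d\ge 2t+1$ vertex-disjoint paths from the source. For $d\geq t\log_2(16t)$, its rate is within a factor of $12$ of the best possible guarantee. With $2t$ paths, in contrast, the capacity can vanish as the network grows. Thus the guarantees of \cite{LE23,SL26a} do not survive the removal of acyclicity. For $t=1$, there are cyclic networks that meet the connectivity conditions of \cite{LE23} and have capacity at most $8/(N-4)$, whereas three paths to every node always give a rate above $1/8$.

For undirected networks, we need connectivity only at the terminals, and we find the worst-case capacity for one key exactly: it is $\max\{0,d/2-t\}$. The term $d/2$ is the known guarantee for undirected multicast without secrecy \cite{LLL09}. Related work on undirected graphs includes key agreement against an observer of public discussion \cite{CN04,NN10} and one-shot key relay with wiretapped edges \cite{Ando26}. The additional difficulty with an eavesdropping node is that it sees all of its edges, however many there are.

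For secret sharing with a fixed threshold and long secrets, we determine the order of the worst-case communication at every feasible connectivity. Linear cost is attainable without the ordering assumption of \cite{SRR15} once $d\ge 2t+1$. For $t<d\le 2t$, the quadratic cost of separate transmissions is unavoidable for {\em all} protocols.

Section~\ref{sec:model} contains the model and Section~\ref{sec:results} the theorems and an outline of their proofs. The schemes are constructed in Sections~\ref{sec:dir} and~\ref{sec:undir}, and the converses are proven in Section~\ref{sec:limits}. The Appendix supplies two standard coding arguments and the application to secret sharing.

\section{Model}
\label{sec:model}

We adapt the model of \cite{LE23} to allow cycles. Write $[\ell]=\{1,\dots,\ell\}$.
\vspace{2mm}

\noindent
{\bf $\bullet$ Multiple Key-cast Instance:}
An instance $\cI=(G,s,\{D_i\}_{i=1}^{\ell},t)$ consists of a directed or undirected network $G=(V,E)$ on $N$ nodes, a source $s\in V$, disjoint nonempty terminal sets $D_i\subseteq V\setminus\{s\}$, and an integer $t\ge1$. Edges have unit capacity. Cycles and parallel edges are allowed, and loops are not. A node $v\ne s$ is {\em $d$-connected} if there are $d$ paths from $s$ to $v$, no two of which share an edge or an internal node. In particular, parallel edges from $s$ to $v$ count as different paths, as in \cite{SL26a}. Statements about the connectivity of ``every node'' exclude $s$. A {\em coalition} is a set $\beta\subseteq V\setminus\{s\}$ with $|\beta|\le t$.
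\vspace{2mm}

\noindent
{\bf $\bullet$ Key Codes:}
Each node $v$ holds a finite random variable $Z_v$, and these variables are independent. A code is a fixed finite sequence of messages. Each message crosses one edge, from tail to head if $G$ is directed and in either direction otherwise. It is a function of the sender's $Z_v$ and of the messages the sender has received so far. Its length in bits is the logarithm of the size of its alphabet. The code has blocklength $n$ if the messages on each edge have total length at most $n$. The two directions of an undirected edge share this budget. The {\em view} $W_v$ consists of $Z_v$ and all messages received by $v$. For $B\subseteq V$, put $W_B=(W_v:v\in B)$ and $Z_B=(Z_v:v\in B)$.

\begin{definition}[Feasibility and capacity]
Instance $\cI$ is $(R,n)$-feasible if there are a code of blocklength $n$ and random variables $K_1,\dots,K_\ell$ such that, for each $i\in[\ell]$:
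\begin{itemize}
\item {\bf Key rate:} $K_i$ is uniform and $H(K_i)\ge Rn$.
\item {\bf Decoding:} $H(K_i|W_v)=0$ for every $v\in D_i\cup\{s\}$.
\item {\bf Secrecy:} $I(K_i;W_\beta)=0$ for every coalition $\beta$ disjoint from $D_i$.
\end{itemize}
The capacity $\bR(\cI)$ is the supremum of all $R$ such that $\cI$ is $(R,n)$-feasible for some $n$.
\end{definition}

A coalition may contain terminals from $t$ other sets, so secrecy implies that any $t+1$ keys are independent. All of our schemes are linear and use randomness only at the source, as in \cite{LE23}. Allowing randomness elsewhere strengthens the converses.

\begin{definition}[Secret sharing cost]
Let $Z_s$ include a uniform secret $S$ with $H(S)>0$. A code {\em shares $S$ with threshold $t+1$} if $I(S;W_\beta)=0$ for every coalition $\beta$, and $H(S|W_B)=0$ for every $B\subseteq V\setminus\{s\}$ of size $t+1$. Its cost is the total length of all messages divided by $H(S)$. Let $\Gamma_t(G,s)$ be the infimum of the cost over all such codes and all secret lengths.
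\end{definition}

Duplicating an edge does not change $\Gamma_t$. For secret sharing, therefore, requiring every node to be $d$-connected amounts to the {\em $d$-connected-dealer} condition of \cite{SRR15}, which exempts the nodes fed directly by the dealer.

\section{Results}
\label{sec:results}

\subsection{Directed networks}

For $d\ge 2t+1$, define
\[
\gamma=\gamma(d,t)=\tfrac12\,(2t)^{-t/(d-t+1)}.
\]
We always have $\gamma>1/(4t)$, and $\gamma\ge1/4$ once $d-t+1\ge t\log_2(2t)$.

\begin{theorem}[Secure multiple key-cast with cycles]
\label{the:dir}
Let $d\ge2t+1$, and let $\cI$ be a directed instance, with any number of terminal sets, in which every node is $d$-connected. Then
\[
\bR(\cI)\ \ge\ \gamma\cdot\frac{d-2t}{t+2}.
\]
\end{theorem}

\begin{theorem}[Upper bounds]
\label{the:conv}
Let $d\ge 2t$. Each of the following exists with every node $d$-connected.
\begin{itemize}
\item[(a)] For every even $m\ge4$, an undirected instance $\cI$ and a directed instance $\cI'$, each with $N=(d+2)m$ nodes and one terminal set, such that
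\[
\bR(\cI)\le \frac d2-t+\frac{d}{2(m-1)},\qquad \bR(\cI')\le d-2t+\frac{d}{m-1}.
\]
\item[(b)] An undirected instance and a directed instance, each with $t+1$ terminal sets, of capacity at most $d/(t+1)$.
\end{itemize}
The directed instances can be chosen with no edge entering $s$ or leaving a terminal.
\end{theorem}

\begin{corollary}[The threshold]
\label{cor:threshold}
Let $R^*(d,t)$ be the infimum of $\bR(\cI)$ over directed instances with coalition bound $t$ in which every node is $d$-connected. Then $R^*(d,t)>0$ if and only if $d\ge2t+1$. For $d\ge t\log_2(16t)$,
\[
\frac{d}{12(t+1)}\le R^*(d,t)\le\frac{d}{t+1}.
\]
\end{corollary}

\begin{IEEEproof}
Theorem~\ref{the:conv}(a) with connectivity $2t$ gives $R^*(d,t)=0$ for all $d\le2t$. Theorem~\ref{the:dir} gives positivity for larger $d$. If $d\ge t\log_2(16t)$, then $\gamma\ge1/4$ and $d-2t\ge d/2$. The lower bound follows from $t+2\le\frac32(t+1)$, and the upper bound is Theorem~\ref{the:conv}(b).
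\end{IEEEproof}

For $t<d\le 2t$, serving the terminals one at a time over their disjoint paths achieves rate $(d-t)/N$. The decay in Theorem~\ref{the:conv}(a) at connectivity $2t$ thus has the correct order in $N$.

\subsection{Undirected networks}

\begin{theorem}[Secure key-cast, undirected networks]
\label{the:undir}
Let $d\ge2t+1$, and let $\cI$ be an undirected instance in which every terminal is $d$-connected. Then
\[
\bR(\cI)\ge\frac d2-t\quad\text{if }\ell=1,\qquad\quad \bR(\cI)\ge\frac{d/2-t}{3(t+1)}\quad\text{for every }\ell.
\]
\end{theorem}

Together with Theorem~\ref{the:conv}(a), this gives an exact formula.

\begin{corollary}
For all $d,t\ge1$, the infimum of $\bR(\cI)$ over undirected instances with one terminal set, all of whose members are $d$-connected, equals $\max\{0,d/2-t\}$.
\end{corollary}

For many keys and $d\ge4t$, Theorem~\ref{the:undir} is within a factor of $12$ of Theorem~\ref{the:conv}(b).

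\subsection{Secret sharing}

\begin{theorem}[Worst-case cost of secret sharing]
\label{the:ss}
Fix $d>t\ge1$. The supremum of $\Gamma_t(G,s)$ over $N$-node networks in which every node is $d$-connected is $\Theta(N^2)$ if $d\le2t$, and $\Theta(N)$ if $d\ge2t+1$. This holds both for directed and for undirected networks. When $d\geq 2t+1$, the cost is $O(t^3N)$ with an absolute implied constant.
\end{theorem}

\subsection{Outline of the proofs}

\noindent
{\bf $\bullet$ Two inputs per relay:}
Suppose that some nodes are {\em trusted}, meaning that they may learn a common key, and that each remaining node is fed by a trusted node or by the source. We show that all but two inputs of every untrusted node can be deleted while each trusted node keeps $d$ edge-disjoint paths from the source. A coalition of untrusted nodes then sees at most $2t$ edges, and the wiretap codes of Cai and Yeung \cite{CY11} give rate $d-2t$.

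\noindent
{\bf $\bullet$ Rotating the trusted set:}
In the actual problem no node is trusted. We run the scheme above for many trusted sets, chosen so that each coalition avoids a fixed fraction of them. The key of each run is read as a polynomial, and every node obtains one evaluation of it. Linear combinations across runs then remove the information leaked in the other runs.

\noindent
{\bf $\bullet$ The converse:}
Arrange cliques in a ring, with $t$ links between consecutive cliques. The traffic across any one gap is visible to a coalition, so it must be independent of the key. We prove that the key entropy hidden from each of the other gaps has to be paid for by the traffic across the last one, and that these payments add up. A ring of $m$ cliques therefore needs $m-1$ bits of traffic in every gap for each bit of key.

\section{Directed case}
\label{sec:dir}

Fix a finite field $F$ of characteristic two with $|F|>2^N$. A {\em symbol} is an element of $F$. Terms written $O(1)$ may depend on the network and on the other fixed parameters, but not on the key length.

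\subsection{Two inputs per relay}

Let $V=\{s\}\cup A\cup U$ be a partition, where $A$ is the trusted set and $U$ the untrusted set. An {\em element} is an edge or a node of $U$. We say that $A$ is {\em $d$-element-connected} if every node of $A$ remains reachable from $s$ after the deletion of any set of fewer than $d$ elements. This holds when every node of $A$ is $d$-connected. We say that $U$ is {\em anchored} if each node of $U$ has an incoming edge from $A\cup\{s\}$.

The next lemma is the main combinatorial step. Its proof uses the uncrossing method for minimally connected digraphs, as in \cite{Lov73,FKK03}.

\begin{lemma}
\label{lem:trim}
Let $G$ be directed, let $A$ be $d$-element-connected, and let $U$ be anchored. Then $G$ has a spanning subgraph $G'$ in which $A$ is still $d$-element-connected, nodes of $U$ have in-degree at most $2$, nodes of $A$ have in-degree at most $d$, and $s$ has in-degree $0$.
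\end{lemma}

\begin{IEEEproof}
For each $v\in U$, fix one edge into $v$ with tail $a_v\in A\cup\{s\}$, and call it the anchor of $v$. Let $G'$ be edge-minimal among the spanning subgraphs that contain all anchors and in which $A$ is $d$-element-connected.

Split each $v\in U$ into a node $v^-$, which receives the incoming edges of $v$, and a node $v^+$, which sends its outgoing edges. Join them by a single edge $(v^-,v^+)$. The edges of the split graph correspond to the elements of $G'$. For a set $X$ of its nodes, let $\rho(X)$ be the number of edges entering $X$. Call $X$ {\em admissible} if $s\notin X$ and $X\cap A\ne\emptyset$. Element-connectivity is equivalent to the condition that $\rho(X)\ge d$ for every admissible $X$. Call an admissible set {\em tight} if $\rho(X)=d$. By minimality, every non-anchor edge of $G'$ enters some tight set. We use two facts.

(i) {\em If tight sets $X,X'$ share a node of $A$, then $X\cap X'$ is tight.} Indeed, $X\cap X'$ and $X\cup X'$ are both admissible, and submodularity gives
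\[
\rho(X\cap X')+\rho(X\cup X')\le\rho(X)+\rho(X')=2d.
\]

(ii) {\em For $v\in U$, at most one edge with head $v^-$ enters a given tight set $X$.} Suppose that $j\ge1$ such edges enter $X$. Removing $v^-$ from $X$ eliminates these $j$ entering edges and creates at most one, namely $(v^-,v^+)$. The resulting set is admissible, so $d\le d-j+1$.

Now suppose that $v\in U$ has two non-anchor incoming edges $e,e'$. Let them enter tight sets $X,X'$, respectively. Both sets contain $v^-$. By (ii), the anchor of $v$ enters neither set, and hence $a_v\in X\cap X'$. In particular $a_v\ne s$, so $a_v\in A$. By (i), $X\cap X'$ is tight. Both $e$ and $e'$ enter it, contradicting (ii). Thus $v$ has in-degree at most $2$.

For $x\in A$, no edge into $x$ is an anchor, so each enters a tight set containing $x$. By (i), the intersection of these sets is tight. All edges into $x$ enter this intersection, so there are at most $d$ of them. Finally, an edge into $s$ is not an anchor and enters no tight set, so $G'$ has no such edge.
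\end{IEEEproof}

Wiretap network coding on $G'$ gives the following. The proof, which includes the time expansion needed for cycles, is in Appendix~\ref{app:linear}.

\begin{lemma}
\label{lem:one}
Assume the hypotheses of Lemma~\ref{lem:trim}, with $d\ge2t+1$. For every $L$, there is a linear code that gives all nodes of $A\cup\{s\}$ a uniform key in $F^L$ that is independent of $W_\beta$ for every coalition $\beta\subseteq U$. The code uses at most $dN$ edges, at most two of which enter any node of $U$. Each edge carries at most $L/(d-2t)+O(1)$ symbols.
\end{lemma}

\subsection{Rotating the trusted set}

Assigning keys to random sets of users and then hashing them is a known method in key predistribution \cite{DFFT95,Stinson97}, and linear extraction from polynomial sharings is used in \cite{DN07}. We need the extraction step in the following form, also proven in Appendix~\ref{app:linear}.

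\begin{lemma}
\label{lem:mix}
Let $\mathcal G$ be a family of at most $2^N$ subsets of $[J]$, each of size at least $g$, where $1\le g\le J$. There is a matrix $\Lambda\in F^{g\times J}$ of rank $g$ with the following property. Let $(X_j,W_j)$, $j\in[J]$, be independent pairs with $X_j\in F^L$. Suppose that for all $j$ in some member of $\mathcal G$, the vector $X_j$ is uniform and independent of $W_j$. Then $\big(\sum_j\Lambda_{rj}X_j\big)_{r\in[g]}$ is uniform on $F^{gL}$ and independent of $(W_1,\dots,W_J)$.
\end{lemma}

Our task is to choose the trusted sets so that the untrusted set is anchored in {\em every} run, while each coalition is wholly untrusted in a fixed fraction of the runs. This yields a single primitive for both keys and shares.

\begin{lemma}
\label{lem:deal}
Let $G$ be directed with every node $d$-connected, where $d\ge2t+1$. Fix $0<\gamma'<\gamma$ and arbitrary labels $\alpha_v\in F$ for $v\ne s$. For infinitely many $M$, there is a linear code with the following properties.
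\begin{itemize}
\item[(a)] The source obtains a uniformly random polynomial $Q$ of degree at most $t$ with coefficients in $F^M$, and each $v\ne s$ obtains $Q(\alpha_v)$.
\item[(b)] For every coalition $\beta$ and every $\alpha\in F\setminus\{\alpha_v:v\in\beta\}$, the value $Q(\alpha)$ is uniform and independent of $W_\beta$.
\item[(c)] Each edge carries at most $\frac{t+2}{\gamma'(d-2t)}M+O(1)$ symbols.
\item[(d)] In total, at most $\frac{N}{\gamma'}\big(\frac{d(t+1)}{d-2t}+1\big)M+O(1)$ symbols are sent.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
For each $v\ne s$, fix $d$ disjoint paths from $s$ to $v$ and let $E_v$ be the set of their last edges. Two edges of $E_v$ can have the same tail only if that tail is $s$.

\noindent
{\bf $\bullet$ A random partition:}
Toss an independent coin for each node other than $s$ and for each edge leaving $s$. Each coin is $0$ with probability $z$ and $1$ otherwise. An edge with tail $u\ne s$ inherits the coin of $u$. Call an edge {\em live} if its coin is $1$. Let $U$ be the set of nodes $v$ whose own coin is $0$ and for which $E_v$ contains a live edge, and let $A=V\setminus(U\cup\{s\})$. The tail of a live edge lies in $A\cup\{s\}$, so $U$ is always anchored. Since every node is $d$-connected, $A$ is always $d$-element-connected.

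For each $v\in U$, choose a live edge of $E_v$ uniformly at random and call it the {\em delivery edge} of $v$. The coin of $v$ and the $d$ coins of $E_v$ are independent and identically distributed. By symmetry, any given edge is a delivery edge with probability at most $1/d$.

Let $\beta$ be a coalition. Its nodes all have coin $0$ with probability at least $z^t$. For $v\in\beta$, at most $t-1$ edges of $E_v$ have their tail in $\beta$. So at least $d-t+1$ of the coins of $E_v$ are independent of the coins of $\beta$. A union bound over $v\in\beta$ gives
\[
\Pr[\beta\subseteq U]\ \ge\ z^t\big(1-tz^{d-t+1}\big).
\]
The right side equals $\gamma$ at $z=(2t)^{-1/(d-t+1)}$. Choose a rational $z$ at which it exceeds $\gamma'$.

All probabilities in this experiment are now rational. We can therefore list $J$ outcomes, with repetitions, so that a uniform choice from the list has exactly the distribution above. Denote their partitions by $(A_j,U_j)$. The list is a fixed and public part of the code. Each coalition lies in $U_j$ for at least $g=\lceil\gamma'J\rceil$ indices $j$, and each edge is a delivery edge for at most $J/d$ indices.

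\noindent
{\bf $\bullet$ The runs:}
For each $j\in[J]$, apply Lemma~\ref{lem:one} to $(A_j,U_j)$ with key length $(t+1)L$ and fresh randomness. Read the key as a uniform polynomial $P_j$ of degree at most $t$ with coefficients in $F^L$. It is known to $A_j\cup\{s\}$. Then send $P_j(\alpha_v)$ to each $v\in U_j$ over its delivery edge. After this step, every node $v\neq s$ knows $P_j(\alpha_v)$.

Suppose that $\beta\subseteq U_j$. The view of $\beta$ in run $j$ consists of a variable independent of $P_j$, together with the evaluations $P_j(\alpha_v)$ for $v\in\beta$. The values of $P_j$ at any $t+1$ distinct points are independent and uniform. Hence, for $\alpha$ as in (b), $P_j(\alpha)$ is uniform and independent of this view.

\noindent
{\bf $\bullet$ Combining the runs:}
Apply Lemma~\ref{lem:mix} to the sets $\{j:\beta\subseteq U_j\}$, one for each coalition. Put $M=gL$ and
\[
Q=\Big(\sum_{j\in[J]}\Lambda_{rj}P_j\Big)_{r\in[g]}.
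\]
Since $\Lambda$ has rank $g$, the polynomial $Q$ is uniform. Node $v$ computes $Q(\alpha_v)$ from its values $P_j(\alpha_v)$, which proves (a). Lemma~\ref{lem:mix} with $X_j=P_j(\alpha)$ proves (b). The number of symbols on an edge is at most
\[
\frac{J(t+1)L}{d-2t}+\frac{JL}{d}+O(1),
\]
and the total is at most $dN\cdot J(t+1)L/(d-2t)+NJL+O(1)$. As $JL\le M/\gamma'$, these bounds give (c) and (d).
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{the:dir}}

Choose distinct nonzero $\xi_1,\dots,\xi_\ell\in F$. Set $\alpha_v=\xi_i$ for $v\in D_i$, and $\alpha_v=0$ for non-terminals. Apply Lemma~\ref{lem:deal} and let $K_i=Q(\xi_i)$. By (a), $K_i$ is uniform on $F^M$ and known to $D_i\cup\{s\}$. A coalition disjoint from $D_i$ has no node labeled $\xi_i$, so (b) gives secrecy. Letting $M\to\infty$ in (c) shows that $\bR(\cI)\ge\gamma'(d-2t)/(t+2)$. The theorem follows as $\gamma'\to\gamma$. \hfill\IEEEQED

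\section{Undirected case}
\label{sec:undir}

In an undirected network, a connected group of untrusted nodes can act as one relay. This makes it possible to drop the anchoring assumption, and with it all connectivity assumptions on non-terminals. We use the reduction lemma of Chekuri and Korula \cite{CK14}, which extends a result of Hind and Oellermann \cite{HO96}.

\begin{lemma}[\cite{CK14}]
\label{lem:CK}
Let $G$ be undirected and $T\subseteq V$. For distinct $x,y\in T$, let $\kappa(x,y)$ be the maximum number of $x$--$y$ paths that pairwise share no edge and no node outside $T$. If an edge $e$ has both ends outside $T$, then at least one of the two operations, deleting $e$ and contracting $e$, preserves $\kappa(x,y)$ for all distinct $x,y\in T$.
\end{lemma}

\begin{lemma}
\label{lem:oneundir}
Let $G$ be undirected, let $V=\{s\}\cup A\cup U$ be a partition, and let every node of $A$ be $d$-connected, where $d\ge2t+1$. For every $L$, there is a linear code that gives all nodes of $A\cup\{s\}$ a uniform key in $F^L$ that is independent of $W_\beta$ for every coalition $\beta\subseteq U$. Each edge carries at most $2L/(d-2t)+O(1)$ symbols.
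\end{lemma}

\begin{IEEEproof}
Apply Lemma~\ref{lem:CK} with $T=A\cup\{s\}$ until no edge has both ends outside $T$. Discard loops, and discard isolated nodes outside $T$. Call the result $G^*$, and let $U^*$ be its set of nodes outside $T$. Each $u\in U^*$ represents a set $C_u\subseteq U$ spanned by a tree of contracted edges, and these sets are disjoint. In $G^*$ we still have $\kappa(s,x)\ge d$ for all $x\in A$.

Replace each edge of $G^*$ by two opposite directed edges. In this directed network, $A$ is $d$-element-connected. Also, $U^*$ is anchored, since each of its nodes has a neighbor and all of those neighbors lie in $T$. Take the code of Lemma~\ref{lem:one} on this network.

We simulate that code on $G$. Whenever a symbol addressed to $u\in U^*$ reaches a node of $C_u$, it is copied to all of $C_u$ along the tree, crossing each tree edge once. Every node of $C_u$ can then compute the messages that $u$ is to send. Since $u$ receives on at most two directed edges, each tree edge carries the traffic of at most two directed edges. The same is true of each edge that survives in $G^*$. This proves the bound on the load.

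A node of $C_u$ sees only what $u$ sees, and discarded nodes receive nothing. A coalition in $U$ meets at most $t$ of the sets $C_u$, so secrecy follows from Lemma~\ref{lem:one}.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{the:undir}}

For $\ell=1$, apply Lemma~\ref{lem:oneundir} with $A=D_1$ and let $L\to\infty$.

For general $\ell$, make one independent run of Lemma~\ref{lem:oneundir} for each $\omega\in\{0,1,\dots,t\}^\ell$, with trusted set $A_\omega=\bigcup_{i:\omega_i=0}D_i$ and key $X_\omega\in F^L$. Fix $i$. The nodes of $D_i\cup\{s\}$ know $X_\omega$ for the $J=(t+1)^{\ell-1}$ runs with $\omega_i=0$. A coalition $\beta$ disjoint from $D_i$ meets at most $t$ other terminal sets. It is therefore disjoint from $A_\omega$ in a fraction at least $(t/(t+1))^t>1/3$ of these $J$ runs.

Lemma~\ref{lem:mix} with $g=\lceil J/3\rceil$ gives a uniform key $K_i\in F^{gL}$ that is independent of the view of each such $\beta$ in these runs. The other runs are jointly independent of these, so $I(K_i;W_\beta)=0$. Each edge carries at most $(t+1)J\cdot2L/(d-2t)+O(1)$ symbols. As $L\to\infty$, the rate tends to at least $(d-2t)/(6(t+1))$, as claimed. \hfill\IEEEQED

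\section{Limitations imposed by cycles}
\label{sec:limits}

We begin with an inequality that holds for every code. It is related to the partition bounds for interactive key agreement of Csisz\'ar and Narayan \cite{CN04,CN08}. Here the traffic between each pair of parts is accounted for separately, which lets us combine the secrecy constraints of many different coalitions.

\begin{lemma}
\label{lem:ring}
Partition $V$ into sets $B_1,\dots,B_m$, and write $W_i=W_{B_i}$. For $i<j$, let $Y_{i,j}$ be the sequence of all messages sent between $B_i$ and $B_j$, in either direction. Then
\begin{equation}
\label{eq:chain}
\sum_{i=1}^{m-1}I(W_i;W_{i+1})\ \le\ \sum_{i<j}H(Y_{i,j}).
\end{equation}
Consequently, if $K$ is a function of each one of $W_1,\dots,W_m$, then
\begin{equation}
\label{eq:pay}
\sum_{i=1}^{m-1}H(K|Y_{i,i+1})\ \le\ \sum_{i,j:\ j>i+1}H(Y_{i,j}).
\end{equation}
\end{lemma}

\begin{IEEEproof}
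The view $W_i$ is determined by $Z_{B_i}$ and the messages entering $B_i$ from outside. Taking those messages $X$ in order of transmission, the chain rule gives
\[
H(W_i)\le H(Z_{B_i})+\sum_{X}H\big(X\,\big|\,Z_{B_i},\ \text{messages entering $B_i$ before $X$}\big).
\]
Suppose that $X$ comes from $B_j$. The conditioning determines every message sent from $B_i$ before $X$. It thus determines all earlier messages between $B_i$ and $B_j$, in both directions. The term for $X$ is therefore at most the entropy of $X$ given those earlier messages.

Each message between $B_i$ and $B_j$ enters exactly one of the two sets. Summing over $i$ and applying the chain rule to each $Y_{i,j}$ gives
\[
\sum_iH(W_i)\le\sum_iH(Z_{B_i})+\sum_{i<j}H(Y_{i,j}).
\]
On the other hand, the $Z_{B_i}$ are independent and are part of the views, so
\[
\sum_iH(Z_{B_i})\le H(W_1,\dots,W_m)\le H(W_1)+\sum_{i=1}^{m-1}H(W_{i+1}|W_i)=\sum_iH(W_i)-\sum_{i=1}^{m-1}I(W_i;W_{i+1}).
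\]
Together these prove \eqref{eq:chain}. The pair $(K,Y_{i,i+1})$ is a function of $W_i$ and also of $W_{i+1}$. Hence $I(W_i;W_{i+1})\ge H(Y_{i,i+1})+H(K|Y_{i,i+1})$, and substituting this in \eqref{eq:chain} proves \eqref{eq:pay}.
\end{IEEEproof}

\subsection{A ring of cliques}

Let $d\ge2$, let $w=\lfloor d/2\rfloor$, and let $m\ge4$ be even. Define a $d$-regular multigraph $C_{d,m}$ on $[m]$, with indices taken modulo $m$. Each pair $\{i,i+1\}$ is joined by $w$ parallel edges. If $d$ is odd, each antipodal pair $\{i,i+m/2\}$ is also joined by one edge.

We now replace vertices by cliques, as in the examples of Lov\'asz and Yemini in rigidity theory \cite{LY82}. Vertex $i$ becomes a clique $B_i$ consisting of $d$ {\em ports} and two more nodes $x_i,y_i$. Each edge $\{i,j\}$ of $C_{d,m}$ becomes a {\em link}, which is an edge between a port of $B_i$ and a port of $B_j$. Every port belongs to exactly one link. Call this undirected graph $G_{d,m}$. Its source is $s=y_1$ and its terminal set is $D_1=\{x_1,\dots,x_m\}$.

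\begin{claim}
\label{claim:conn}
Any two nodes of $G_{d,m}$ are joined by $d$ internally disjoint paths. This remains true if the number of non-port nodes in each clique is changed arbitrarily.
\end{claim}

\begin{IEEEproof}
First, $C_{d,m}$ is $d$-edge-connected. To see this, let $X\subseteq[m]$ with $1\le|X|\le m/2$. If $X$ is a cyclic interval, then $2w$ ring edges leave it, and for odd $d$ at least one antipodal edge does too. Otherwise at least $4w\ge d$ ring edges leave it.

Now delete fewer than $d$ nodes of $G_{d,m}$. What remains of each $B_i$ is a nonempty clique, and fewer than $d$ links are lost. The remaining graph is therefore connected, and the claim follows from Menger's theorem. The argument does not use the number of non-port nodes.
\end{IEEEproof}

No node outside $B_1$ has more than one neighbor in $B_1$. So, however large $d$ is, $G_{d,m}$ has no ordering of the kind required in \cite{SRR15}.

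\subsection{Proof of Theorem~\ref{the:conv}}

\noindent
{\bf $\bullet$ Part (a):}
Let $\cI$ be the instance on $G_{d,m}$ just described. To obtain $\cI'$, replace each edge by two opposite directed edges, and then delete the edges entering $s$ or leaving a terminal. Every node $v$ is still $d$-connected, by Claim~\ref{claim:conn} applied after removing all terminals other than $v$. In a code of blocklength $n$, each link carries at most $cn$ bits, where $c=1$ for $\cI$ and $c=2$ for $\cI'$.

Consider a code with a key $K$ of rate $R$. Fix $i<m$. Since $w\ge t$, we may choose $t$ of the $w$ links between $B_i$ and $B_{i+1}$. Their ports in $B_i$ form a coalition disjoint from $D_1$, and its view determines all messages on the chosen links. These messages are therefore independent of $K$. The other $w-t$ links carry at most $c(w-t)n$ bits, so
\[
H(K|Y_{i,i+1})\ge Rn-c(w-t)n.
\]
The number of links contributing to the right side of \eqref{eq:pay} is $md/2-(m-1)w$. Thus
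\[
(m-1)\big(R-c(w-t)\big)\le c\Big(\frac{md}{2}-(m-1)w\Big).
\]
This rearranges to $R\le c\big(\frac d2-t+\frac{d}{2(m-1)}\big)$, which proves both bounds.

\noindent
{\bf $\bullet$ Part (b):}
Take a clique of $d$ relays. Join the source to each relay, and join each relay to each of $t+1$ terminals. Each terminal forms its own terminal set. In the directed version, the clique has edges in both directions and all other edges point away from the source. Every node is $d$-connected.

The keys $K_1,\dots,K_{t+1}$ are independent, and each is a function both of $W_s$ and of $W_{V\setminus\{s\}}$. Only $d$ edges meet $s$. Inequality \eqref{eq:chain} with two parts gives
\[
(t+1)Rn\le H(K_1,\dots,K_{t+1})\le I(W_s;W_{V\setminus\{s\}})\le dn,
\]
and so $R\le d/(t+1)$. \hfill\IEEEQED

\begin{remark}
Part (a) also holds for vanishing error and weak secrecy. Suppose that the conditional entropies in the decoding requirement and the mutual informations in the secrecy requirement are only at most $\delta$. Then $I(W_i;W_{i+1})\ge H(K,Y_{i,i+1})-2\delta$, and the lower bound on $H(K|Y_{i,i+1})$ decreases by $\delta$. The bound on $R$ thus increases by at most $3\delta/n$, which vanishes when $\delta=o(n)$.
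\end{remark}

\section{Concluding remarks}

Against $t$ passive nodes, connectivity $t+1$ makes key dissemination and secret sharing possible. When cycles are allowed, $2t+1$ is the least connectivity at all nodes that guarantees a key rate independent of network size, and also the least that guarantees secret sharing at linear cost. For one key in undirected networks, the worst-case rate is determined exactly.

Three questions remain. First, Theorem~\ref{the:dir} assumes that every node is $d$-connected. We do not know whether $2t+1$ paths to the terminals alone suffice in directed networks with cycles, as they do in undirected ones. Second, the dependence on $t$ near the threshold is not determined: at $d=2t+1$, our bounds on $R^*(d,t)$ are $\Omega(1/t^2)$ and $1$. Third, our codes use knowledge of the whole topology and large blocklengths, whereas the protocol of \cite{SRR15} is local and handles short secrets. It would be useful to obtain these properties under connectivity alone.

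\appendix

\subsection{Proofs of Lemmas~\ref{lem:one} and~\ref{lem:mix}}
\label{app:linear}

Both proofs use the following observation, which underlies the codes of \cite{CY11}.

\begin{quote}
$(*)$ Given at most $2^N$ subspaces of $F^h$, each of dimension at most $\mu\le h$, there are $h-\mu$ linearly independent vectors that remain independent modulo each of the subspaces.
\end{quote}

To prove $(*)$, choose the vectors one at a time. Each new vector must avoid, for each given subspace, the span of that subspace and the earlier vectors. These spans are proper subspaces, so their union has at most $2^N|F|^{h-1}<|F|^h$ elements.

\subsubsection{Proof of Lemma~\ref{lem:one}}

Let $G'$ be the subgraph from Lemma~\ref{lem:trim}. It has at most $dN$ edges. By Menger's theorem, each $v\in A$ has $d$ edge-disjoint paths from $s$ in $G'$, each of length less than $N$. Put
\[
L'=\Big\lceil\frac{L+2tN}{d-2t}\Big\rceil,\qquad h=dL'.
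\]
We expand $G'$ in time, as in \cite{ACLY}. The expanded network has nodes $(v,\tau)$ for $0\le\tau\le L'+N$. For each $\tau\ge1$, it has one edge from $(u,\tau-1)$ to $(v,\tau)$ for every edge $(u,v)$ of $G'$. It also has $h$ parallel edges from $(v,\tau-1)$ to $(v,\tau)$, which represent the memory of $v$. This network is acyclic. For $v\in A$, start each of its $d$ paths at each of the times $0,\dots,L'-1$, and use memory edges at $s$ and at $v$. This gives $h$ edge-disjoint paths from $(s,0)$ to $(v,L'+N)$.

The linear multicast theorem \cite{Jaggi05} states that, in an acyclic network with $h$ edge-disjoint paths from the source to each receiver, a vector $x\in F^h$ can be sent to all receivers by a linear code with one symbol per edge, provided that $|F|$ exceeds the number of receivers. Apply it with $x$ uniform. The result is a code on $G'$ with at most $L'+N=L/(d-2t)+O(1)$ symbols per edge, in which every node of $A$ recovers $x$.

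A coalition $\beta\subseteq U$ receives at most $\mu=2t(L'+N)$ symbols, each a linear form in $x$. We have $h-\mu=(d-2t)L'-2tN\ge L$. By $(*)$, there are $L$ linear forms that are independent modulo the forms received by each such coalition. Their values at $x$ are uniform conditioned on $W_\beta$, and we take them as the key. \hfill\IEEEQED

\subsubsection{Proof of Lemma~\ref{lem:mix}}

For each $T\in\mathcal G$, consider the subspace of vectors in $F^J$ that vanish on $T$. Its dimension is at most $J-g$. Take as the rows of $\Lambda$ the $g$ vectors given by $(*)$. Then the columns of $\Lambda$ indexed by any $T\in\mathcal G$ have rank $g$.

Let $T$ be the member of $\mathcal G$ in the hypothesis. Condition on all $W_j$ and on the $X_j$ with $j\notin T$. The vectors $X_j$ with $j\in T$ remain independent and uniform. The output is a surjective affine function of them, so it is uniform under every such conditioning. \hfill\IEEEQED

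\subsection{Proof of Theorem~\ref{the:ss}}
\label{app:ss}

Replacing each undirected edge by two opposite directed edges does not change $\Gamma_t$. It therefore suffices to prove the upper bounds for directed networks and the lower bounds for undirected networks.
\vspace{2mm}

\noindent
{\bf $\bullet$ Linear cost for $d\ge2t+1$:}
Apply Lemma~\ref{lem:deal} with connectivity $2t+1$, with $\gamma'=1/(4t)$, and with distinct nonzero labels $\alpha_v$. Let the secret be $S\in F^M$, independent of the randomness of that code. The source then sends $\Delta=S-Q(0)$ to all nodes along a spanning tree directed away from $s$. Node $v$ computes $Q(\alpha_v)+\Delta$. These values are Shamir shares of $S$, so any $t+1$ of them determine $S$.

By Lemma~\ref{lem:deal}(b), $Q(0)$ is uniform given $S$ and the view of a coalition before the last step. The same is then true of $\Delta$, so the coalition's complete view is independent of $S$. By Lemma~\ref{lem:deal}(d), letting $M\to\infty$,
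\[
\Gamma_t(G,s)\le4t\big((2t+1)(t+1)+1\big)N+N=O(t^3N).
\]

\noindent
{\bf $\bullet$ Linear cost is always necessary:}
Let $N\ge t+2$ and $v\ne s$, and take a coalition $\beta$ of size $t$ that does not contain $v$. Then
\[
I(W_v;W_{V\setminus\{v\}})\ge I(W_v;S|W_\beta)=H(S).
\]
By \eqref{eq:chain} with two parts, the edges meeting $v$ carry at least $H(S)$ bits. Summing over $v$ gives $\Gamma_t(G,s)\ge(N-1)/2$. Linear lower bounds also appear in \cite{SRR15}.
\vspace{2mm}

\noindent
{\bf $\bullet$ Quadratic cost for $d\ge t+1$:}
This is the known method of separate transmissions \cite{DDWY,SRR15}. The source splits each Shamir share into $t+1$ random summands and sends them along $t+1$ disjoint paths to the owner of the share. A coalition that excludes the owner misses at least one summand, so each coalition learns only its own shares. The paths to one owner have at most $N+t$ edges in total. Thus $\Gamma_t(G,s)\le N(N+t)$.
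\vspace{2mm}

\noindent
{\bf $\bullet$ Quadratic cost is necessary for $d\le2t$:}
For $N\ge8(t+1)$, let $m=2\lfloor N/(4t+4)\rfloor$. Take $G_{2t,m}$, and add non-port nodes to one clique until there are $N$ nodes. By Claim~\ref{claim:conn}, every node is $2t$-connected, and hence $d$-connected.

Consider any code that shares $S$ with threshold $t+1$. Each clique contains at least $t+1$ nodes other than $s$, so $S$ is a function of each $W_{B_i}$. Consecutive cliques are joined by exactly $t$ links, and the traffic on them is determined by the views of $t$ ports. Hence $H(S|Y_{i,i+1})=H(S)$ for all $i<m$. The only remaining links join $B_1$ to $B_m$, so \eqref{eq:pay} gives
\[
H(Y_{1,m})\ge(m-1)H(S).
\]
Lemma~\ref{lem:ring} does not depend on which part contains the source. Rotating the numbering of the cliques therefore gives the same bound for each of the $m$ gaps of the ring. The gaps use disjoint sets of edges, so the cost is at least $m(m-1)=\Omega(N^2/t^2)$. \hfill\IEEEQED

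\begin{thebibliography}{99}

\bibitem{LE22}
M.~Langberg and M.~Effros.
Network coding multicast key-capacity.
In {\em IEEE Information Theory Workshop (ITW)}, pages 422--427, 2022.

\bibitem{LE23}
M.~Langberg and M.~Effros.
Multiple key-cast over networks.
arXiv:2302.03524, 2023.

\bibitem{LE24}
M.~Langberg and M.~Effros.
Characterizing positive-rate key-cast (and multicast network coding) with eavesdropping nodes.
Preprint, 2024.

\bibitem{SL26a}
R.~Sayyari and M.~Langberg.
Secure (multiple) key-cast over networks: Multiple eavesdropping nodes.
arXiv:2605.12209, 2026.

\bibitem{SL26b}
R.~Sayyari and M.~Langberg.
Secret key-distribution over networks with node-based adversarial errors.
arXiv:2606.19305, 2026.

\bibitem{SRR15}
N.~B. Shah, K.~V. Rashmi, and K.~Ramchandran.
Distributed secret dissemination across a network.
{\em IEEE Journal of Selected Topics in Signal Processing}, 9(7):1206--1216, 2015. Also arXiv:1207.0120.

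\bibitem{Shamir}
A.~Shamir.
How to share a secret.
{\em Communications of the ACM}, 22(11):612--613, 1979.

\bibitem{DDWY}
D.~Dolev, C.~Dwork, O.~Waarts, and M.~Yung.
Perfectly secure message transmission.
{\em Journal of the ACM}, 40(1):17--47, 1993.

\bibitem{LLL09}
Z.~Li, B.~Li, and L.~C. Lau.
A constant bound on throughput improvement of multicast network coding in undirected networks.
{\em IEEE Transactions on Information Theory}, 55(3):1016--1026, 2009.

\bibitem{CN04}
I.~Csisz\'ar and P.~Narayan.
Secrecy capacities for multiple terminals.
{\em IEEE Transactions on Information Theory}, 50(12):3047--3061, 2004.

\bibitem{NN10}
S.~Nitinawarat and P.~Narayan.
Perfect omniscience, perfect secrecy, and Steiner tree packing.
{\em IEEE Transactions on Information Theory}, 56(12):6490--6500, 2010.

\bibitem{Ando26}
Y.~Ando, E.~Chen, G.~Kato, T.~Tsurumaru, D.~Zhang, and D.~Zvada.
Key relay and secure network coding: One-shot equivalence and separation on undirected networks.
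arXiv:2611.16776, 2026.

\bibitem{CY11}
N.~Cai and R.~W. Yeung.
Secure network coding on a wiretap network.
{\em IEEE Transactions on Information Theory}, 57(1):424--435, 2011.

\bibitem{Lov73}
L.~Lov\'asz.
Connectivity in digraphs.
{\em Journal of Combinatorial Theory, Series B}, 15(2):174--177, 1973.

\bibitem{FKK03}
A.~Frank, T.~Kir\'aly, and Z.~Kir\'aly.
On the orientation of graphs and hypergraphs.
{\em Discrete Applied Mathematics}, 131(2):385--400, 2003.

\bibitem{DFFT95}
M.~Dyer, T.~Fenner, A.~Frieze, and A.~Thomason.
On key storage in secure networks.
{\em Journal of Cryptology}, 8(4):189--200, 1995.

\bibitem{Stinson97}
D.~R. Stinson.
On some methods for unconditionally secure key distribution and broadcast encryption.
{\em Designs, Codes and Cryptography}, 12(3):215--243, 1997.

\bibitem{DN07}
I.~Damg{\aa}rd and J.~B. Nielsen.
Scalable and unconditionally secure multiparty computation.
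In {\em Advances in Cryptology (CRYPTO)}, pages 572--590, 2007.

\bibitem{CK14}
C.~Chekuri and N.~Korula.
A graph reduction step preserving element-connectivity and packing Steiner trees and forests.
{\em SIAM Journal on Discrete Mathematics}, 28(2):577--597, 2014.

\bibitem{HO96}
H.~R. Hind and O.~Oellermann.
Menger-type results for three or more vertices.
{\em Congressus Numerantium}, 113:179--204, 1996.

\bibitem{CN08}
I.~Csisz\'ar and P.~Narayan.
Secrecy capacities for multiterminal channel models.
{\em IEEE Transactions on Information Theory}, 54(6):2437--2452, 2008.

\bibitem{LY82}
L.~Lov\'asz and Y.~Yemini.
On generic rigidity in the plane.
{\em SIAM Journal on Algebraic and Discrete Methods}, 3(1):91--98, 1982.

\bibitem{ACLY}
R.~Ahlswede, N.~Cai, S.-Y.~R. Li, and R.~W. Yeung.
Network information flow.
{\em IEEE Transactions on Information Theory}, 46(4):1204--1216, 2000.

\bibitem{Jaggi05}
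S.~Jaggi, P.~Sanders, P.~A. Chou, M.~Effros, S.~Egner, K.~Jain, and L.~M. G.~M. Tolhuizen.
Polynomial time algorithms for multicast network code construction.
{\em IEEE Transactions on Information Theory}, 51(6):1973--1982, 2005.

\end{thebibliography}

\end{document}
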